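\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Coupled Unsmoothed Aggregation Multigrid:\\ Reynolds-Robust Linear Complexity for 3D Oseen Systems with Bounded Mesh P\'eclet Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a multilevel convergence theorem for nonsymmetric matrices that requires only a smoothing inequality, the weak approximation property, and a sufficiently large cycle index.
We apply it to pressure-stabilized finite volume and finite element discretizations of the Oseen equations on quasi-uniform unstructured meshes of a three-dimensional Lipschitz domain.
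Suppose that the mesh P\'eclet number is bounded, either by resolution or by artificial viscosity.
Then a coupled cycle with box aggregates, piecewise constant interpolation, Galerkin coarse matrices, and one diagonal smoothing step reduces the energy error by a factor $\varepsilon$ in $O(N\log(1/\varepsilon))$ operations, where $N$ is the number of unknowns.
The constant is independent of the mesh size, the Reynolds number, the time step, and the divergence-free wind, which may be rough and recirculating.
The aggregate width and the cycle index are large constants.
For steady problems on uniformly refined meshes, a variant with finite element interpolation attains the same bound in two dimensions and, for Lipschitz winds in three dimensions, with local Lax--Friedrichs viscosity.
\end{abstract}

\section{Introduction}\label{sec:intro}
Implicit simulation of incompressible flow leads to long sequences of sparse linear systems
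\begin{equation}\label{eq:Axb}
Ax=b,\qquad A\in\mathbb R^{N\times N}.
\end{equation}
Under Picard linearization, they are discretizations of the Oseen equations
\begin{equation}\label{eq:oseen}
\sigma u-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\qquad \dv u=0\quad\text{in }\Omega\subset\mathbb R^d.
\end{equation}
Here $w$ is a divergence-free wind, $\nu$ is the viscosity, $\sigma\geq0$ is the inverse time step, and $u$ is prescribed on $\partial\Omega$.
A long-standing goal is to solve~\eqref{eq:Axb} in $O(N)$ operations with a constant that does not grow with the Reynolds number.

Unsmoothed aggregation algebraic multigrid (UA-AMG), applied to velocity and pressure together, has been used for this purpose for decades~\cite{Raw}.
Fan, Hu, Huang, and Xu~\cite{FHHX} recently introduced an aggregation algorithm, CF-UA, whose roots come from a coarse/fine splitting.
They prove a uniform two-grid bound for symmetric positive definite M-matrices with nonnegative row sums, bounded row length, and bounded diagonal dominance ratio.
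Their largest speedups, however, are obtained by a multilevel cycle on coupled pressure--velocity systems.
These matrices are neither symmetric nor M-matrices.
This raises the question of whether coupled UA-AMG can be optimal for them.

For symmetric matrices, multilevel bounds for aggregation are known~\cite{NapovNotay,Brannick}.
Their proofs use the orthogonality of the coarse-grid projection, which is lost for~\eqref{eq:oseen}.
Notay~\cite{Notay10,Notay20} developed a two-grid theory for nonsymmetric matrices.
Two-grid results for transformed Stokes and Oseen systems are given in~\cite{Notay17,BacqNotay}, and inexact two-grid estimates in a smoother-induced norm in~\cite{XXu}.
The multilevel theory of Manteuffel and Southworth~\cite{MS} relies on strong approximation properties, which piecewise constant interpolation lacks.

Robustness in the Reynolds number is also difficult for other methods.
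Standard multigrid cycles slow down on recirculating flows~\cite{BrandtYavneh}, and bounds for the usual block preconditioners deteriorate as $\nu\to0$~\cite{ESW}.
Augmented Lagrangian methods are robust in experiments~\cite{BenziOlshanskii,FMW}, but we know of no viscosity-independent bound for their inner multigrid solvers.
For scalar convection--diffusion there are multigrid proofs for model winds~\cite{OR} and almost-linear-time algorithms that exploit the M-matrix sign pattern~\cite{Cohen}.
Recent robust Stokes preconditioners~\cite{Sande,XXG} address the geometry and do not include convection.

We prove that coupled unsmoothed aggregation is optimal in three dimensions.
Let $\mu$ be the total viscosity of a pressure-stabilized scheme on a quasi-uniform mesh of size $h$ in a Lipschitz domain, and assume that
\begin{equation}\label{eq:peclet}
h\|w\|_\infty\leq \mathrm{Pe}\,\mu
\end{equation}
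with a fixed constant $\mathrm{Pe}$.
This covers $\mu=\nu$ up to Reynolds numbers of order $1/h$, and the Lax--Friedrichs choice $\mu=\nu+h\|w\|_\infty$ for every $\nu\geq0$.
We show that a cycle with box aggregates of a large constant width solves~\eqref{eq:Axb} to relative accuracy $\varepsilon$ in $O(N\log(1/\varepsilon))$ operations, setup included (Theorems~\ref{thm:fv} and~\ref{thm:fe}).
The constant is independent of $h$, $\mu$, $\sigma$, and $w$.
To our knowledge, no solver was previously proved to have this property.

The proof combines three facts.
First, with the sign convention that makes the pressure--velocity coupling skew-symmetric, the whole coupled matrix satisfies a pointwise smoothing inequality, and aggregation preserves it.
Second, this inequality bounds the oblique coarse-grid projection in the energy norm, so that two-grid convergence survives inexact coarse solves on any number of levels.
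Third, aggregates of width $m$ require a cycle index of $O(m^2\log m)$ but reduce the number of unknowns by a factor of order $m^3$.

Section~\ref{sec:basics} fixes the cycle and two algebraic conditions.
Section~\ref{sec:method} describes the matrices and the aggregation.
Section~\ref{sec:conv} proves convergence and the complexity bound.
Section~\ref{sec:oseen} treats the Oseen equations, including a two-grid bound for pressure-based CF-UA, Taylor--Hood elements, and a variant for nested meshes.
Section~\ref{sec:concl} states the conclusions and the remaining restrictions.

\section{Multigrid basics}\label{sec:basics}
\subsection{The aggregation cycle}
Given a partition of the unknowns into aggregates $G_j$, the piecewise constant interpolation has entries $P_{ij}=1$ if $i\in G_j$ and $P_{ij}=0$ otherwise.
A hierarchy consists of $A_0=A$, the Galerkin matrices $A_{\ell+1}=P_\ell^TA_\ell P_\ell$, and symmetric positive definite smoothing matrices $D_\ell$, for $0\leq\ell<L$.
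Algorithm~\ref{alg:cycle} is the usual cycle of index $\gamma$ with one postsmoothing step.
A dagger denotes the pseudoinverse, and all operation counts refer to exact arithmetic.

\begin{algorithm}[ht]
\caption{The cycle $\mathrm{MG}(\ell,x,b)$.}\label{alg:cycle}
\begin{algorithmic}[1]
\State Restrict the residual: $r_c\gets P_\ell^T(b-A_\ell x)$.
\State If $\ell+1=L$, set $\delta\gets A_L^\dagger r_c$. Otherwise set $\delta\gets0$ and repeat $\delta\gets\mathrm{MG}(\ell+1,\delta,r_c)$ a total of $\gamma$ times.
\State Correct: $x\gets x+P_\ell\delta$.
\State Smooth: $x\gets x+D_\ell^{-1}(b-A_\ell x)$, and return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Smoothing and approximation conditions}
For a possibly nonsymmetric matrix with $x^TAx\geq0$ for all $x$, we call $\|x\|_A=(x^TAx)^{1/2}$ the energy seminorm.
It depends only on the symmetric part of $A$.
Let $D$ be symmetric positive definite, let $P$ be any interpolation matrix, and put $[x]=\min_{x_c}\|x-Px_c\|_D$.
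We use the conditions
\begin{align}
\|Ax\|_{D^{-1}}&\leq\|x\|_A&&\text{for all }x,\tag{S}\label{S}\\
[x]^2&\leq K\|x\|_A^2&&\text{for all }x,\tag{W}\label{W}
\end{align}
where $K\geq1$.
Condition~\eqref{W} is the weak approximation property for the symmetric part.

Expanding the square shows that~\eqref{S} is equivalent to $\|I-2D^{-1/2}AD^{-1/2}\|_2\leq1$.
It therefore holds for $A^T$ whenever it holds for $A$, and so
\begin{equation}\label{eq:two-sided}
|y^TAx|\leq\|y\|_D\|x\|_A,\qquad |y^TAx|\leq\|y\|_A\|x\|_D.
\end{equation}
Either inequality is equivalent to~\eqref{S}.

We allow singular matrices, since the pressure is defined only up to a constant.
By~\eqref{eq:two-sided}, $\{x:\|x\|_A=0\}=\ker A=\ker A^T$.
If $A_c=P^TAP$ and $A_c^Tx_c=0$, then $\|Px_c\|_A=0$, and hence $x_c^TP^TA=0$.
Thus $\ran(P^TA)\subset\ran A_c$, so a consistent system produces consistent coarse systems.
We consider only consistent systems.
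A vector $x$ has \emph{relative error} $\varepsilon$ if $\|x^*-x\|_A\leq\varepsilon\|x^*\|_A$, where $x^*$ is any solution.

\section{Coupled aggregation for local systems}\label{sec:method}
\subsection{Local systems}
Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\geq2$, an integer $r$, and constants $\rho,\Lambda\geq1$.
Each unknown $i$ has a point $\xi_i\in\overline\Omega$ and a component $k(i)\in\{1,\dots,r\}$.
For the Oseen equations, $r=d+1$.
Write $i\sim j$ if $k(i)=k(j)$ and $|\xi_i-\xi_j|\leq3\rho h$, and define
\[
\mathcal E(x)=\sum_{i\sim j}(x_i-x_j)^2.
\]
We call $A=A^0+M$ a \emph{local system} with mesh size $h$ if the following assumptions hold.
\begin{itemize}
\item[(A1)] For each component, every point of $\overline\Omega$ is within $\rho h$ of an unknown of that component. Every ball of radius $h$ contains at most $\Lambda$ unknowns.
\item[(A2)] The $(i,j)$ entries of $A^0$ and $M$ vanish if $|\xi_i-\xi_j|>\rho h$. If $\dist(\xi_i,\partial\Omega)>\rho h$, then row $i$ of $A^0$ sums to zero over each component separately.
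\item[(A3)] For all $x$, both $\mathcal E(x)\leq\Lambda\,x^TA^0x$ and $\|A^0x\|_2^2\leq\Lambda\,x^TA^0x$.
\item[(A4)] $M$ is symmetric and $\Lambda^{-1}\Sigma\preceq M\preceq\Sigma$, where $\Sigma$ is a nonnegative diagonal matrix that is constant on each component.
\end{itemize}
No sign pattern is required.
The skew-symmetric part may have entries as large as those of the symmetric part, and may exceed it by a factor of order $1/h$ on smooth vectors.

In Sections~\ref{sec:method} and~\ref{sec:conv}, the positive constants $c$, $C$, and $R_0$ depend only on $\Omega,d,r,\rho,\Lambda$.
In particular, they do not depend on the aggregate width $m$ introduced next.

\subsection{Aggregation procedure}
Choose an integer $m\geq2$ and put $H_\ell=m^\ell h$.
Let $L$ be the largest integer with $H_L\leq R_0$, where $R_0$ is fixed in Lemma~\ref{lem:wap}.
If $L\leq0$, then $N\leq Cm^d$ and we solve directly.

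The aggregates of level $0$ are the single unknowns.
For $\ell\geq1$, an aggregate of level $\ell$ is a nonempty set consisting of all unknowns of one component in one half-open box of the grid $H_\ell\mathbb Z^d$.
These partitions are nested, and they define the matrices $P_\ell$.
Boxes cut by $\partial\Omega$ receive no special treatment.
Write $\widehat P_\ell=P_0\cdots P_{\ell-1}$, with $\widehat P_0=I$.

Let $\Gamma_\ell$ be the set of unknowns within $\rho h$ of $\partial\Omega$ or of a hyperplane of the grid $H_\ell\mathbb Z^d$.
Thus $\Gamma_0$ contains all unknowns.
The smoothing matrix on level $\ell$ is the diagonal matrix
\begin{equation}\label{eq:D}
D_\ell=\widehat P_\ell^T\bigl(\Lambda\diag(g_i)+\Sigma\bigr)\widehat P_\ell,
\qquad g_i=\mathbf 1_{\Gamma_\ell}(i)+m^{-\ell}.
\end{equation}
Apart from the mass term, it scales like the surface of an aggregate and not like its volume.

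\subsection{Algorithmic properties}\label{sec:props}
By (A1), $N\asymp h^{-d}$, and level $\ell$ has $N_\ell\leq CNm^{-d\ell}$ unknowns.
By (A2), each row of $A_\ell$ has at most $C$ nonzero entries.
The sets $\Gamma_\ell$ are nested and satisfy $|\Gamma_\ell|\leq CNm^{-\ell}$.
All matrices can therefore be built in $CN$ operations.
Since $N_L\leq Cm^d$, forming $A_L^\dagger$ takes $Cm^{3d}$ further operations.
One cycle costs at most
\begin{equation}\label{eq:cost}
CN\sum_{\ell<L}(\gamma/m^d)^\ell+C\gamma^{L-1}m^{2d}.
\end{equation}

\section{Convergence of the coupled cycle}\label{sec:conv}
We first verify~\eqref{S} and~\eqref{W} on every level.
We then show that these two conditions imply multilevel convergence.

\subsection{Smoothing property}
\begin{lemma}\label{lem:smooth}
For a local system, $(A_\ell,D_\ell)$ satisfies~\eqref{S} on every level $\ell<L$.
\end{lemma}
\begin{proof}
Let $x,y\in\ran\widehat P_\ell$.
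If $i\notin\Gamma_\ell$, the stencil of row $i$ lies in one box, where $x$ is constant on each component.
Hence $(A^0x)_i=0$ by (A2).
By (A3), (A4), and the Cauchy--Schwarz inequality,
\begin{align*}
|y^TAx|&\leq\Bigl(\Lambda\sum_{i\in\Gamma_\ell}y_i^2\Bigr)^{1/2}\|x\|_{A^0}+\|y\|_\Sigma\|x\|_M\\
&\leq\Bigl(\Lambda\sum_ig_iy_i^2+\|y\|_\Sigma^2\Bigr)^{1/2}\|x\|_A.
\end{align*}
This is the first inequality in~\eqref{eq:two-sided} for $(A_\ell,D_\ell)$.
\end{proof}

\subsection{Approximation property}
The next proof uses canonical paths~\cite{DS}.
Its main point is that the constant depends on the ratio $m$ of successive box sizes and not on the number of fine unknowns in a box.

\begin{lemma}\label{lem:wap}
If $R_0$ is small enough, then for a local system $(A_\ell,D_\ell,P_\ell)$ satisfies~\eqref{W} with $K=Cm^2$ on every level $\ell<L$.
\end{lemma}
\begin{proof}
Let $x\in\ran\widehat P_\ell$ and $H=H_{\ell+1}\leq R_0$.
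Fix an aggregate $G$ of level $\ell+1$, and let $\xi_0$ be one of its points.

\emph{Step 1: random paths.}
A bounded Lipschitz domain has the uniform cone property~\cite[section 1.2.2]{Grisvard}.
That is, there is an open circular cone $\mathcal C$ with vertex $0$, whose aperture and height $r_0$ depend only on $\Omega$, such that $\xi+\mathcal C\subset\Omega$ for all $\xi\in\overline\Omega$ with $|\xi-\xi_0|\leq r_0$.
Choose a unit vector $v$ that points into $\mathcal C$ and makes an angle of at least $c$ with its lateral surface and with every coordinate hyperplane.
Let $\mathcal O$ be the ball of radius $H$ centered at $\xi_0+C_1Hv$.
For $C_1$ large and then $R_0$ small, $\mathcal O\subset\xi+\mathcal C$ whenever $|\xi-\xi_0|\leq(\sqrt d+1)H$.

Let $t$ be uniform in $[0,H]$, and let $\eta$ be independent and uniform in $\mathcal O$.
For $i\in G$, consider the path that runs straight from $\xi_i$ to $\xi_i+tv$ and then straight to $\eta$.
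It lies in $\overline\Omega$ and has length at most $CH$.
For $\zeta\in\overline\Omega$, let $j(\zeta)$ be a nearest unknown with the same component as $G$, with ties broken by index.
Sample the path at spacing at most $h$ and apply $j$.
By (A1), this gives a walk from $i$ to $j(\eta)$ in the graph $\sim$ that stays within $\rho h$ of the path.

The walk meets at most $Cm$ aggregates of level $\ell$, and $x$ is constant on each of them.
Erase the loops from the sequence of aggregates visited.
This writes $x_i-x_{j(\eta)}$ as a sum of at most $Cm$ differences $\nabla_ex$ across distinct edges $e$ of the walk.
With $\bar x_G=\mathbb E\,x_{j(\eta)}$, the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:paths}
\sum_{i\in G}g_i(x_i-\bar x_G)^2\leq Cm\sum_e(\nabla_ex)^2\sum_{i\in G}g_i\,\mathbb P(e\text{ lies on the walk from }i).
\end{equation}

\emph{Step 2: congestion.}
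We show that the last sum is at most $Cm$.
It suffices to bound the expected $g$-weight of the paths that pass within $\rho h$ of a given point $\zeta$.

If the segment $\xi_i+[0,H]v$ passes within $\rho h$ of $\zeta$, then $\xi_i$ lies in a fixed tube of direction $v$, radius $\rho h$, and length $CH$.
We claim that
\begin{equation}\label{eq:tube}
\sum_{i\in G,\ \xi_i\text{ in the tube}}g_i\leq Cm.
\end{equation}
The tube contains at most $CH/h=Cm^{\ell+1}$ unknowns, so the terms $m^{-\ell}$ in~\eqref{eq:D} contribute at most $Cm$.
It comes near at most $Cm$ grid hyperplanes of level $\ell$ and is transversal to each, so each contributes at most $C$ points of $\Gamma_\ell$.
Finally, let $\xi$ be a point of $G$ in the tube with smallest coordinate along $v$.
The cone property gives $\dist(\xi+\tau v,\partial\Omega)\geq c\tau$ for $0\leq\tau\leq\sqrt dH$.
Hence at most $C$ points of $G$ in the tube are within $\rho h$ of $\partial\Omega$.
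This proves~\eqref{eq:tube} and bounds the contribution of the first segments.

For each $i$, the point $\xi_i+tv$ lies in a given ball of radius $h$ with probability at most $2h/H$.
By~\eqref{eq:tube}, the expected $g$-weight of the second segments that start in this ball is at most $Cmh/H$.
A second segment starting at $\zeta'$ passes within $\rho h$ of $\zeta$ only if $\eta$ lies in the cone with vertex $\zeta'$ subtended by the ball of radius $\rho h$ about $\zeta$.
Since $|\eta-\zeta'|\leq CH$, this has probability at most $C(1+|\zeta-\zeta'|/h)^{1-d}$.
Covering the possible starting points by balls of radius $h$, we bound the contribution of the second segments by
\[
\frac{Cmh}{H}\sum_{z\in\mathbb Z^d,\ |z|\leq CH/h}(1+|z|)^{1-d}\leq Cm.
\]

\emph{Step 3: summation.}
Only edges within $CH$ of $\xi_0$ occur in~\eqref{eq:paths}, so each edge occurs for at most $C$ aggregates $G$.
Therefore
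\[
\sum_G\sum_{i\in G}g_i(x_i-\bar x_G)^2\leq Cm^2\mathcal E(x)\leq Cm^2\|x\|_{A^0}^2.
\]
For the mass term, note that $|G|\leq C(H/h)^d$ and $\mathbb P(j(\eta)=j)\leq C(h/H)^d$ for every $j$.
Thus $|G|\bar x_G^2\leq C\sum_jx_j^2$, where the sum runs over the unknowns of the same component within $CH$ of $\xi_0$.
By (A4),
\[
\sum_G\sum_{i\in G}\Sigma_{ii}(x_i-\bar x_G)^2\leq C\|x\|_\Sigma^2\leq C\|x\|_M^2.
\]
The coarse vector $(\bar x_G)_G$ therefore satisfies~\eqref{W} with $K=Cm^2$.
\end{proof}

\subsection{Two-grid convergence with inexact coarse solves}
This subsection and Theorem~\ref{thm:ml} are purely algebraic: $P$ need not come from aggregation, and $D$ need not be diagonal.
Let $\Pi=PA_c^\dagger P^TA$ be the coarse-grid projection, and let $R=I-D^{-1}A$ be the error propagation matrix of the smoother.
Then $P^TA(I-\Pi)=0$, and $\|\Pi y-y\|_A=0$ for $y\in\ran P$.

\begin{lemma}\label{lem:proj}
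Assume~\eqref{S} and~\eqref{W}.
For every $e$, with $z=(I-\Pi)e$,
\begin{equation}\label{eq:proj}
\|\Pi e\|_A\leq\|e\|_D,\qquad \|z\|_A\leq[e],\qquad [Rz]^2\leq(1-1/K)[e]^2.
\end{equation}
\end{lemma}
\begin{proof}
Galerkin orthogonality and~\eqref{eq:two-sided} give
\[
\|\Pi e\|_A^2=(\Pi e)^TAe\leq\|\Pi e\|_A\|e\|_D.
\]
Next, choose $z'\in z+\ran P$ with $\|z'\|_D=[z]=[e]$.
Since $P^TAz=0$, we have $\|z\|_A^2=z'^TAz\leq[e]\,\|z\|_A$.
Finally, by~\eqref{S},
\[
[Rz]^2\leq\|z'-D^{-1}Az\|_D^2=[e]^2-2\|z\|_A^2+\|Az\|_{D^{-1}}^2\leq[e]^2-\|z\|_A^2,
\]
and~\eqref{W} gives $\|z\|_A^2\geq[z]^2/K=[e]^2/K$.
\end{proof}

The third estimate is essentially Notay's two-grid bound~\cite{Notay10,Notay20}.
It controls the error only modulo $\ran P$, in a seminorm that changes from level to level.
The first two estimates connect it with the energy seminorm, which is the same on all levels.

\begin{theorem}[Inexact two-grid bound]\label{thm:tg}
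Assume~\eqref{S} and~\eqref{W}, and suppose that every coarse system is solved with relative error at most $1/(8K)$.
Then the error after $k$ two-grid iterations satisfies
\begin{equation}\label{eq:rate}
\|e_k\|_A\leq6K^{3/2}\exp\Bigl(-\frac{k}{4K}\Bigr)\|e_0\|_A.
\end{equation}
\end{theorem}
\begin{proof}
Put $\epsilon=1/(8K)$.
One iteration maps the error $e$ to $e^+=R(z+y)$, where $z=(I-\Pi)e$, $y\in\ran P$, and $\|y\|_A\leq\epsilon\|\Pi e\|_A$.
Since $[Ry]\leq\|D^{-1}Ay\|_D\leq\|y\|_A$, Lemma~\ref{lem:proj} yields
\[
[e^+]\leq\Bigl(1-\frac1{2K}\Bigr)[e]+\epsilon\|\Pi e\|_A.
\]
For any $f$, the first estimate in~\eqref{eq:proj} and~\eqref{S} give $\|\Pi D^{-1}Af\|_A\leq\|f\|_A$.
Together with $\Pi z=0$ and $\|\Pi y\|_A=\|y\|_A$, this implies
\[
\|\Pi e^+\|_A\leq\|z\|_A+2\|y\|_A\leq[e]+2\epsilon\|\Pi e\|_A.
\]
Define $\Psi(e)=[e]+\|\Pi e\|_A/(4K)$.
Combining the two inequalities and using $K\geq1$, we obtain
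\[
\Psi(e^+)\leq\Bigl(1-\frac1{4K}\Bigr)[e]+\Bigl(\frac12+\frac1{4K}\Bigr)\frac{\|\Pi e\|_A}{4K}\leq\Bigl(1-\frac1{4K}\Bigr)\Psi(e).
\]
It remains to compare $\Psi$ with the energy seminorm.
By the second estimate in~\eqref{eq:proj}, $\|e\|_A\leq[e]+\|\Pi e\|_A\leq4K\Psi(e)$.
Likewise $\|\Pi e\|_A\leq\|e\|_A+[e]$, so~\eqref{W} gives $\Psi(e)\leq\frac32\sqrt K\,\|e\|_A$.
This proves~\eqref{eq:rate}.
\end{proof}

\subsection{Uniform multilevel convergence and complexity}
\begin{theorem}[Uniform multilevel convergence]\label{thm:ml}
Suppose that $(A_\ell,D_\ell,P_\ell)$ satisfies~\eqref{S} and~\eqref{W} with a common constant $K$ for all $\ell<L$.
If $\gamma\geq10K\ln(5K)$, then the error after $k$ cycles of Algorithm~\ref{alg:cycle} satisfies~\eqref{eq:rate}, for any number of levels.
\end{theorem}
\begin{proof}
We argue by downward induction on $\ell$.
On level $L-1$ the coarse solve is exact, so Theorem~\ref{thm:tg} applies.
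If~\eqref{eq:rate} holds on level $\ell+1$, then $\gamma$ cycles started from zero have relative error at most
\[
6K^{3/2}(5K)^{-5/2}\leq\frac1{8K}.
\]
Theorem~\ref{thm:tg} therefore applies on level $\ell$.
\end{proof}

\begin{theorem}[Linear complexity]\label{thm:main}
Let $d\geq3$.
There are integers $m$ and $\gamma$, depending only on $\Omega,d,r,\rho,\Lambda$, with the following property.
For every local system and every $\varepsilon\in(0,1/2]$, Algorithm~\ref{alg:cycle} with the hierarchy of Section~\ref{sec:method} reaches relative error $\varepsilon$ in $O(N\log(1/\varepsilon))$ operations, setup included.
For $d=2$, a choice of $m$ and $\gamma$ depending on $N$ gives $N^{1+o(1)}\log(1/\varepsilon)$ operations.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:smooth} and~\ref{lem:wap}, Theorem~\ref{thm:ml} applies with $K=Cm^2$ and some $\gamma\leq Cm^2\ln m$.
The number of cycles needed is $O(K\log(K/\varepsilon))$.

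If $d\geq3$, fix $m$ so large that $\gamma\leq m^d/2$.
Since $m^{dL}\leq CN$, the cost~\eqref{eq:cost} is $O(N)$, and so is the setup cost from Section~\ref{sec:props}.

If $d=2$, take $m=\lceil\exp\sqrt{\ln N}\rceil$.
Then $L\leq C\sqrt{\ln N}$, and the total cost is at most
\[
N(C\ln m)^Lm^C\log(1/\varepsilon)=N^{1+o(1)}\log(1/\varepsilon).\qedhere
\]
\end{proof}

\section{Application to the Oseen equations}\label{sec:oseen}
We consider finite volumes, finite elements, and nested meshes in turn.
Except in Theorem~\ref{thm:cfua}, constants may now depend on $\Omega$, the mesh regularity, the polynomial degrees, $\mathrm{Pe}$, and the constants in the stated hypotheses.
They never depend on $h$, $\nu$, $\mu$, $\sigma$, or $w$.

\subsection{Collocated finite volumes}
Let $\Omega$ be divided into control volumes $V_i$, each with at most $s$ faces.
Face $j$ of $V_i$ has an outward area vector $n_{ij}$, a wind flux $F_{ij}$, a viscous weight $\alpha_{ij}>0$, and a pressure weight $\beta_{ij}>0$.
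On interior faces, $n$ and $F$ are antisymmetric and $\alpha$ and $\beta$ are symmetric.
We assume that
\[
\sum_jn_{ij}=0,\qquad\sum_jF_{ij}=0,
\]
and put $u_j=0$ and $p_j=p_i$ on boundary faces.
For $x=(u,p)$, the coupled matrix is defined by
\begin{equation}\label{eq:fv}
\begin{aligned}
(Ax)^u_i&=\sigma|V_i|u_i+\sum_j\Bigl[\alpha_{ij}(u_i-u_j)+\tfrac12F_{ij}(u_i+u_j)+\tfrac12(p_i+p_j)n_{ij}\Bigr],\\
(Ax)^p_i&=\sum_{j\text{ interior}}\Bigl[\tfrac12n_{ij}\cdot(u_i+u_j)+\beta_{ij}(p_i-p_j)\Bigr].
\end{aligned}
\end{equation}
Any upwind dissipation is included in $\alpha$.
The term in $\beta$ is the compact part of the Rhie--Chow interpolation~\cite{RhieChow}.
Let $A^0$ be the matrix for $\sigma=0$, and write $\bar\alpha_i=\sum_j\alpha_{ij}$ and $\bar\beta_i=\sum_j\beta_{ij}$.

\begin{lemma}\label{lem:fv}
Suppose that, for some $\Theta\geq1$ and all faces,
\begin{equation}\label{eq:dom}
F_{ij}^2\leq\Theta\alpha_{ij}\bar\alpha_i,\qquad
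|n_{ij}|^2\leq\Theta\beta_{ij}\bar\alpha_i,\qquad
|n_{ij}|^2\leq\Theta\alpha_{ij}\bar\beta_i.
\end{equation}
Then $A^0$ satisfies~\eqref{S} with the diagonal matrix $D$ that equals $9\Theta s\,\bar\alpha_i$ on the velocities and $9\Theta s\,\bar\beta_i$ on the pressure at node $i$.
\end{lemma}
\begin{proof}
The convection and the pressure--velocity coupling in~\eqref{eq:fv} are skew-symmetric.
Hence
\begin{equation}\label{eq:energy}
x^TA^0x=\sum_{\text{faces}}E_{ij},\qquad E_{ij}=\alpha_{ij}|u_i-u_j|^2+\beta_{ij}(p_i-p_j)^2.
\end{equation}
Since $\sum_jn_{ij}=0$ and $\sum_jF_{ij}=0$, each row can be written in terms of differences:
\begin{align*}
|(A^0x)_i^u|&\leq\sum_j\Bigl[\bigl(\alpha_{ij}+\tfrac12|F_{ij}|\bigr)|u_i-u_j|+\tfrac12|n_{ij}||p_i-p_j|\Bigr],\\
|(A^0x)_i^p|&\leq\sum_j\Bigl[|n_{ij}||u_i-u_j|+\beta_{ij}|p_i-p_j|\Bigr].
\end{align*}
By~\eqref{eq:dom} and the Cauchy--Schwarz inequality,
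\[
|(A^0x)_i^u|^2\leq\tfrac52\Theta s\,\bar\alpha_i\sum_jE_{ij},\qquad
|(A^0x)_i^p|^2\leq2\Theta s\,\bar\beta_i\sum_jE_{ij}.
\]
Each face belongs to at most two volumes, so summing over $i$ gives~\eqref{S}.
\end{proof}

Our first consequence concerns the nodal, pressure-based use of CF-UA in~\cite{FHHX}.
That algorithm attaches each nonroot node $i$ to a root $r(i)$ on which it depends strongly.
When it is applied to the pressure block with threshold $\theta$, this means
\begin{equation}\label{eq:strong}
\beta_{i,r(i)}\geq\theta\max_{j\text{ interior}}\beta_{ij}.
\end{equation}
The same aggregates are then used for every component.

\begin{theorem}[Pressure-based CF-UA]\label{thm:cfua}
Let $\sigma=0$ and assume~\eqref{eq:dom}.
Suppose also that $\beta_{ij}\bar\alpha_i\leq\Theta|n_{ij}|^2$ on all faces, and that each boundary weight $\beta_{ij}$ is at most $\Theta$ times the largest interior weight $\beta$ of the same volume.
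For any aggregation satisfying~\eqref{eq:strong}, the coupled two-grid method with the smoother of Lemma~\ref{lem:fv} satisfies~\eqref{eq:rate} with $K=9\Theta^4s^2/\theta$.
\end{theorem}
\begin{proof}
Let $i$ be a nonroot node and $r=r(i)$.
Then $\bar\beta_i/\beta_{ir}\leq\Theta s/\theta$.
Moreover, $\beta_{ir}\bar\alpha_i\leq\Theta|n_{ir}|^2\leq\Theta^2\alpha_{ir}\bar\beta_i$, so $\bar\alpha_i/\alpha_{ir}\leq\Theta^3s/\theta$.
Approximate $x$ on each aggregate by its value at the root, as in~\cite{FHHX}.
The faces $(i,r(i))$ are distinct, so~\eqref{eq:energy} gives~\eqref{W} with the stated $K$.
Now apply Theorem~\ref{thm:tg}.
\end{proof}

The added upper bound says that $\beta_{ij}$ is comparable to the Rhie--Chow value $|n_{ij}|^2/\bar\alpha_i$.
Theorem~\ref{thm:cfua} needs neither quasi-uniformity nor any condition on the domain.

For the multilevel result, we call the control volumes \emph{quasi-uniform} if $|V_i|\asymp h^d$, $\operatorname{diam}V_i\leq Ch$, $s\leq C$, $|n_{ij}|\leq Ch^{d-1}$, and any two volumes at distance $t$ are joined by a chain of at most $C(1+t/h)$ interior faces.
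The median dual of a quasi-uniform simplicial mesh of a Lipschitz polyhedron is an example.

\begin{theorem}[Finite volumes]\label{thm:fv}
Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with quasi-uniform control volumes, and let $\sigma\geq0$.
Suppose that, for some $\mu>0$,
\[
\alpha_{ij}\asymp\mu h,\qquad \beta_{ij}\asymp h^3/\mu,\qquad |F_{ij}|\leq\mathrm{Pe}\,\mu h.
\]
After diagonal scaling, Algorithm~\ref{alg:cycle} solves~\eqref{eq:fv} to relative error $\varepsilon\leq1/2$ in $O(N\log(1/\varepsilon))$ operations, with a constant independent of $h$, $\mu$, $\sigma$, and the fluxes $F$.
\end{theorem}
\begin{proof}
Place the unknowns of $V_i$ at a point of $\overline{V_i}$.
With $d=3$, scale $A$ symmetrically by passing to the variables
\begin{equation}\label{eq:scale}
(\mu h^{d-2})^{1/2}u,\qquad (h^d/\mu)^{1/2}p.
\end{equation}
Assumptions (A1) and (A2) follow from quasi-uniformity and the difference form of the rows.
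The first inequality in (A3) follows from~\eqref{eq:energy}, because each pair $i\sim j$ is joined by a chain of boundedly many faces.
Condition~\eqref{eq:dom} holds with $\Theta\leq C$, and the scaled matrix $D$ of Lemma~\ref{lem:fv} is comparable to $I$.
This gives the second inequality in (A3).
Finally, (A4) holds with $\Sigma\asymp\sigma h^2/\mu$ on the velocities and $\Sigma=0$ on the pressure.
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Finite elements and removal of the stabilization}
Let $\Omega$ be a Lipschitz polyhedron with a quasi-uniform simplicial mesh.
We use continuous Lagrange elements of fixed degrees for both $u\in H_0^1(\Omega)^d$ and $p$.
For a bounded divergence-free $w$ and $y=(v,q)$, the Brezzi--Pitk\"aranta scheme~\cite{BP} has the bilinear form
\begin{equation}\label{eq:fe}
\sigma(u,v)+\mathcal S(x,y)+\mathcal B(x,y),
\end{equation}
where
\begin{align*}
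\mathcal S(x,y)&=(\mu\nabla u,\nabla v)+(h^2\mu^{-1}\nabla p,\nabla q),\\
\mathcal B(x,y)&=((w\cdot\nabla)u,v)+(\nabla p,v)+(\dv u,q).
\end{align*}
The form $\mathcal B$ is skew-symmetric, so the energy is $\sigma\|u\|^2+\mathcal S(x,x)$.

\begin{theorem}[Finite elements]\label{thm:fe}
Let $d=3$ and $\sigma\geq0$, and let $\mu>0$ be a constant satisfying~\eqref{eq:peclet}.
After diagonal scaling, Algorithm~\ref{alg:cycle} solves the system given by~\eqref{eq:fe} to relative error $\varepsilon\leq1/2$ in $O(N\log(1/\varepsilon))$ operations, with a constant independent of $h$, $\mu$, $\sigma$, and $w$.
\end{theorem}
\begin{proof}
We may assume that $h$ is small, since otherwise $N$ is bounded.
Use the scaling~\eqref{eq:scale}, and place each unknown at its Lagrange node.
Then (A1) holds by the cone property, and (A2) holds because the nodal basis sums to one.
Assumption (A4) is the usual estimate for the mass matrix.
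In a Lipschitz domain, nearby nodes are joined by a chain of boundedly many elements, which gives $\mathcal E(x)\leq C\mathcal S(x,x)$.

A nodal basis function satisfies $\|\varphi_i\|+h\|\nabla\varphi_i\|\leq Ch^{d/2}$.
By~\eqref{eq:peclet}, each scaled row therefore obeys
\[
|(A^0x)_i|^2\leq C\int_{\operatorname{supp}\varphi_i}\bigl(\mu|\nabla u|^2+h^2\mu^{-1}|\nabla p|^2\bigr).
\]
Summing over $i$ completes the verification of (A3), and Theorem~\ref{thm:main} applies.
\end{proof}

Defect correction with a more dissipative operator is classical~\cite{Hackbusch}.
We need a quantitative version that allows inexact solves.

\begin{lemma}\label{lem:defect}
Let $A'=A+\Delta$, where $\Delta$ is symmetric positive semidefinite, $x^TAx\geq0$ for all $x$, and $A'$ satisfies~\eqref{S} for some $D$.
Suppose that, for some $\kappa\geq1$,
\begin{equation}\label{eq:kappa}
y^T\Delta y\leq\kappa\,y^TAy\qquad\text{whenever }A'y\in\ran\Delta.
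\end{equation}
Iterate $x\gets x+\delta$, where $\delta$ solves $A'\delta=b-Ax$ with relative error at most $1/(128\kappa^2)$.
Then the errors for $Ax=b$ satisfy
\[
\|e_k\|_{A'}\leq8\kappa\exp\Bigl(-\frac k{8\kappa}\Bigr)\|e_0\|_{A'}.
\]
\end{lemma}
\begin{proof}
We have $\ker A'^T\subset\ker\Delta$, so $\ran\Delta$ and $\ran A$ lie in $\ran A'$.
Let $e$ be the current error, and let $y$ solve $A'y=\Delta e$.
The exact correction is $e-y$.
With $\tau=1/(4\kappa)$, the new error is therefore $y+f$, where $\|f\|_{A'}\leq\frac18\tau^2\|e-y\|_{A'}$.
By~\eqref{eq:kappa},
\[
(1+1/\kappa)\|y\|_\Delta^2\leq\|y\|_{A'}^2=y^T\Delta e\leq\|y\|_\Delta\|e\|_\Delta.
\]
Hence $\|y\|_\Delta\leq(1-2\tau)\|e\|_\Delta$ and $\|y\|_{A'}\leq\|e\|_\Delta\leq\|e\|_{A'}$.
For $\Phi(e)=\|e\|_\Delta+\tau\|e\|_{A'}$, it follows that
\[
\Phi(y)\leq(1-\tau)\Phi(e),\qquad
\Phi(f)\leq2\|f\|_{A'}\leq\tfrac12\tau^2\|e\|_{A'}\leq\tfrac12\tau\,\Phi(e).
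\]
Thus $\Phi$ contracts by the factor $1-\tau/2$.
The claim follows from $\tau\|e\|_{A'}\leq\Phi(e)\leq2\|e\|_{A'}$.
\end{proof}

\begin{corollary}\label{cor:TH}
In the setting of Theorem~\ref{thm:fv} or~\ref{thm:fe}, assume that $\sigma h^2\leq C\mu$, and write the scaled stabilized matrix as
\[
A'=\begin{pmatrix}A_u&B^T\\-B&A_p\end{pmatrix}.
\]
Let $\Delta_p$ be a symmetric matrix with $O(N)$ nonzero entries such that $0\preceq\Delta_p\preceq A_p$ and $\Delta_p\preceq CBB^T$.
Then the system with $A_p$ replaced by $A_p-\Delta_p$ can be solved to relative error $\varepsilon\leq1/2$ in the seminorm $\|\cdot\|_{A'}$ in $O(N\log(1/\varepsilon))$ operations.
\end{corollary}
\begin{proof}
Take $\Delta=\diag(0,\Delta_p)$ and $A=A'-\Delta$.
If $y=(u,p)$ and $A'y\in\ran\Delta$, then $B^Tp=-A_uu$.
Since $\Sigma\preceq CI$, (A3) and (A4) give
\[
y^T\Delta y\leq C\|B^Tp\|_2^2=C\|A_uu\|_2^2\leq Cu^TA_uu\leq Cy^TAy.
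\]
Lemma~\ref{lem:defect} applies with $\kappa\leq C$, and each correction costs $O(N)$.
\end{proof}

For finite elements and $\Delta_p=A_p$, the hypothesis is the Bercovier--Pironneau inequality~\cite{BerPir}
\[
\|\nabla p\|\leq C\sup_v\frac{(\nabla p,v)}{\|v\|},
\]
where $v$ ranges over the discrete velocities.
The corollary thus covers unstabilized Taylor--Hood elements on meshes where this standard inequality holds.
For finite volumes, it covers the Rhie--Chow averaged-gradient term in its symmetric form, provided that the resulting pressure block is positive semidefinite.

\subsection{Nested meshes: two dimensions and local viscosity}
With finite element interpolation, the same two tools reduce the number of coarse solves.
The saving removes the $N^{o(1)}$ factor in two dimensions.
In three dimensions, it allows an artificial viscosity that follows the local speed and is as small as $O(h^2)$ where the wind vanishes.

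Let the mesh be the $J$th uniform refinement of a fixed simplicial mesh of a Lipschitz polyhedron.
Put $h=2^{-J}h_0$, where $h_0$ is such that the elements of the $j$th refinement have diameter at most $2^{-j}h_0$.
Let $\xi_T$ denote the barycenter of an element $T$.

\begin{theorem}[Nested meshes]\label{thm:nested}
Consider~\eqref{eq:fe} with piecewise linear elements and $\sigma=0$ in either of the following cases.
\begin{itemize}
\item[(a)] $d\in\{2,3\}$, and $\mu>0$ is a constant satisfying~\eqref{eq:peclet}.
\item[(b)] $d=3$, $w$ has Lipschitz constant $W$, and $\mu|_T=\nu+h|w(\xi_T)|+h^2W$ with $\nu>0$.
\end{itemize}
The system can be solved to relative error $\varepsilon\leq1/2$ in $O(N\log(1/\varepsilon))$ operations, with a constant independent of $h$, $\nu$, $\mu$, $w$, and $W$.
\end{theorem}
\begin{proof}
Let $m$ be a power of two, to be fixed at the end; the constants $C$ below do not depend on it.
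Let $X_0\supset X_1\supset\cdots\supset X_L$ be the finite element spaces of mesh sizes $H_\ell=m^\ell h$, with $\dim X_L\leq Cm^d$.

\emph{Step 1: coarse viscosities.}
In case (a), put $\mu_\ell=m^\ell\mu$ and $\kappa=m$.
In case (b), put $\kappa=m^2$ and, on each element $T$ of level $\ell$,
\[
\mu_\ell=\nu+H_\ell U_T+H_\ell^2W,
\]
where $U_T$ is the minimum of $|w|$ over the barycenters of the finest elements in $T$.
If $T'\supset T$ belongs to level $\ell+1$, then $U_{T'}\leq U_T\leq U_{T'}+H_{\ell+1}W$.
This gives $\mu_\ell\leq\mu_{\ell+1}\leq m^2\mu_\ell$.

Let $\mathcal S_\ell$ be the form $\mathcal S$ with $(\mu,h)$ replaced by $(\mu_\ell,H_\ell)$.
In both cases,
\begin{equation}\label{eq:mono}
\mathcal S_\ell\preceq\mathcal S_{\ell+1}\preceq\kappa\,\mathcal S_\ell,\qquad H_\ell|w|\leq C\mu_\ell,
\end{equation}
and $\mu_\ell$ varies by at most a factor $C$ between touching elements of level $\ell$.
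The problem on level $\ell$ is $\mathcal B+\mathcal S_\ell$ on $X_\ell$.

\emph{Step 2: an auxiliary two-grid method.}
Let $A'$ be the matrix of $\mathcal B+\mathcal S_{\ell+1}$ on $X_\ell$.
Its Galerkin restriction to $X_{\ell+1}$ is the problem on level $\ell+1$.
Let $Y$ be the symmetric positive definite matrix on $X_\ell$ of the form
\[
\mathcal S_{\ell+1}(x,y)+H_{\ell+1}^{-2}(\mu_{\ell+1}u,v)+(\mu_{\ell+1}^{-1}p,q).
\]
Estimating the three terms of $\mathcal B$ with~\eqref{eq:mono} gives $|y^TA'x|\leq C\|y\|_Y\|x\|_{A'}$.

The Scott--Zhang operator $\mathcal I$ onto the coarser space~\cite{SZ} preserves zero boundary values and satisfies
\[
H_{\ell+1}^{-1}\|f-\mathcal If\|_T+\|\nabla(f-\mathcal If)\|_T\leq C\|\nabla f\|_{\omega_T}
\]
on each coarse element $T$ with patch $\omega_T$.
The weights are comparable on patches, so $\|x-\mathcal Ix\|_Y\leq C\|x\|_{A'}$.

By the inverse inequality, $Y$ has condition number at most $Cm^2$ after scaling by the diagonal of its mass part.
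Hence $Cm^2$ Richardson steps apply a symmetric matrix $\widetilde Y^{-1}$ with $Y\preceq\widetilde Y\preceq2Y$.
For $D$ equal to a suitable constant multiple of $\widetilde Y$, conditions~\eqref{S} and~\eqref{W} hold for $A'$ with a constant $K$ independent of $m$ and $\ell$.

\emph{Step 3: recursion.}
Suppose that level $\ell+1$ can be solved with relative error $1/(8K)$ at cost $\mathcal W_{\ell+1}$.
By Theorem~\ref{thm:tg}, $C\log\kappa$ two-grid iterations solve a system with matrix $A'$ to relative error $1/(128\kappa^2)$.
By~\eqref{eq:mono}, Lemma~\ref{lem:defect} applies with $\Delta=\mathcal S_{\ell+1}-\mathcal S_\ell$, and the two energy seminorms differ by at most a factor $\sqrt\kappa$.
Thus $C\kappa\log\kappa$ corrections solve level $\ell$ with relative error $1/(8K)$, and
\[
\mathcal W_\ell\leq C\kappa\log^2\kappa\,\bigl(\mathcal W_{\ell+1}+m^2\dim X_\ell\bigr).
\]
In both cases we can fix $m$ so large that $C\kappa\log^2\kappa\leq m^d/2$.
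With a direct solve on level $L$, this gives $\mathcal W_0=O(N)$.

The setup also costs $O(N)$, since the values $U_T$ and the matrices of $\mathcal B$ are computed from one level to the next.
Applying the level-$0$ solver to the residual $O(\log(1/\varepsilon))$ times completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
A smoothing inequality and the weak approximation property imply level-independent convergence for nonsymmetric matrices once the cycle index is of order $K\log K$.
For pressure-stabilized three-dimensional Oseen systems on quasi-uniform meshes with bounded mesh P\'eclet number, box aggregation satisfies both conditions on every level.
The resulting coupled method has linear complexity, uniformly in the Reynolds number, the time step, and the wind.

Several restrictions remain.
The constants have not been optimized, the required $m$ and $\gamma$ are large, and no numerical experiments are reported.
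For the small CF-UA aggregates of~\cite{FHHX}, we prove a two-grid bound but no bound for the W-cycle used there.
The complexity results do not cover strongly stretched meshes, schemes without crosswind dissipation at unbounded mesh P\'eclet number, or Newton linearization.

\begin{thebibliography}{99}\small
\bibitem{Raw} M. Raw, \emph{Robustness of coupled algebraic multigrid for the Navier--Stokes equations}, AIAA Paper 96-0297, 1996.
\bibitem{FHHX} Z. Fan, S. Hu, S. Huang, and X. Xu, \emph{CF-UAMG: A coarse/fine splitting-based parallel unsmoothed aggregation algebraic multigrid method}, arXiv:2611.16920, 2026.
\bibitem{NapovNotay} A. Napov and Y. Notay, \emph{An algebraic multigrid method with guaranteed convergence rate}, SIAM J. Sci. Comput., 34 (2012).
\bibitem{Brannick} J. Brannick, \emph{Aggregation-based aggressive coarsening with polynomial smoothing}, arXiv:1307.6305, 2013.
\bibitem{Notay10} Y. Notay, \emph{Algebraic analysis of two-grid methods: The nonsymmetric case}, Numer. Linear Algebra Appl., 17 (2010).
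\bibitem{Notay20} Y. Notay, \emph{Analysis of two-grid methods: The nonnormal case}, Math. Comp., 89 (2020).
\bibitem{Notay17} Y. Notay, \emph{Algebraic multigrid for Stokes equations}, SIAM J. Sci. Comput., 39 (2017).
\bibitem{BacqNotay} P.-L. Bacq and Y. Notay, \emph{A new semialgebraic two-grid method for Oseen problems}, SIAM J. Sci. Comput., 45 (2023).
\bibitem{XXu} Xuefeng Xu, \emph{Convergence analysis of two-grid methods for nonsymmetric positive definite systems}, preprint, 2022.
\bibitem{MS} T. Manteuffel and B. S. Southworth, \emph{Convergence in norm of nonsymmetric algebraic multigrid}, SIAM J. Sci. Comput., 41 (2019).
\bibitem{BrandtYavneh} A. Brandt and I. Yavneh, \emph{Accelerated multigrid convergence and high-Reynolds recirculating flows}, SIAM J. Sci. Comput., 14 (1993).
\bibitem{ESW} H. C. Elman, D. J. Silvester, and A. J. Wathen, \emph{Finite Elements and Fast Iterative Solvers}, 2nd ed., Oxford University Press, 2014.
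\bibitem{BenziOlshanskii} M. Benzi and M. A. Olshanskii, \emph{An augmented Lagrangian-based approach to the Oseen problem}, SIAM J. Sci. Comput., 28 (2006).
\bibitem{FMW} P. E. Farrell, L. Mitchell, and F. Wechsung, \emph{An augmented Lagrangian preconditioner for the 3D stationary incompressible Navier--Stokes equations at high Reynolds number}, SIAM J. Sci. Comput., 41 (2019).
\bibitem{OR} M. A. Olshanskii and A. Reusken, \emph{Convergence analysis of a multigrid method for a convection-dominated model problem}, SIAM J. Numer. Anal., 42 (2004).
\bibitem{Cohen} M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, \emph{Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs}, in Proc. STOC, 2017.
\bibitem{Sande} E. Sande, T. Koch, M. Kuchta, and K.-A. Mardal, \emph{On a robust inf-sup condition for the Stokes problem in slender domains -- with application to preconditioning}, arXiv:2510.24590, 2025.
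\bibitem{XXG} Q. Xin, Y. Xie, and S. Gong, \emph{A geometry-robust Ne\v{c}as-type inequality for Stokes preconditioning}, arXiv:2611.11442, 2026.
\bibitem{DS} P. Diaconis and D. Stroock, \emph{Geometric bounds for eigenvalues of Markov chains}, Ann. Appl. Probab., 1 (1991).
\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{RhieChow} C. M. Rhie and W. L. Chow, \emph{Numerical study of the turbulent flow past an airfoil with trailing edge separation}, AIAA J., 21 (1983).
\bibitem{BP} F. Brezzi and J. Pitk\"aranta, \emph{On the stabilization of finite element approximations of the Stokes equations}, in Efficient Solutions of Elliptic Systems, Vieweg, 1984.
\bibitem{Hackbusch} W. Hackbusch, \emph{Multi-Grid Methods and Applications}, Springer, 1985.
\bibitem{BerPir} M. Bercovier and O. Pironneau, \emph{Error estimates for finite element method solution of the Stokes problem in the primitive variables}, Numer. Math., 33 (1979).
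\bibitem{SZ} L. R. Scott and S. Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990).
\end{thebibliography}

\end{document}
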